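\documentclass{article}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the 3/2-approximation for ``big'' two-bar charts packing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Two-Bar Charts Packing Problem (2-BCPP) asks for a shortest packing of $n$ two-bar charts in a strip of height 1. Erzin, Nazarenko, Melidi and Plotnikov showed that their $O(n^4)$-time matching algorithm $M_w$ is 3/2-approximate if every chart has a bar higher than 1/2. We give a short proof of this theorem. The pairs of neighbors in an optimal packing split into two matchings, so $M_w$ uses at most $n+OPT/2$ cells on any instance, where $OPT$ is the optimal length. If every chart has a bar higher than 1/2, then $n\leq OPT$, and the theorem follows.
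\end{abstract}

\section{Introduction}

The packing of bar charts arose in the planning of oil and gas projects under a cap on yearly production \cite{Oil}. In the case studied here, a chart consists of two bars of width 1. They have to go, in their given order, into two adjacent cells of a strip of height 1. Bars in the same cell are stacked, and the aim is to use few cells.

The problem contains Bin Packing, for which First Fit Decreasing uses at most $\frac{11}{9}OPT+\frac{6}{9}$ bins \cite{Dosa}. For arbitrary two-bar charts, length at most $2\,OPT+1$ can be reached in $O(n^2)$ time \cite{First}. For \emph{big} charts, those with a bar higher than 1/2, Erzin, Nazarenko, Melidi and Plotnikov \cite{Source} obtained the ratio 3/2 with the matching algorithm $M_w$. This is the theorem that we prove anew. It is restated in \cite{ES,Experiments}, with the observation that the first matching already secures the ratio.

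Other algorithms for big charts came later. Erzin and Shenmaier \cite{ES} obtained the ratio 16/11 with the help of a 3/4-approximation for the maximum asymmetric traveling salesman problem with weights 0 and 1. Erzin, Kononov, Melidi and Nazarenko \cite{FourThirds} obtained the length $\frac43 OPT+\frac23$ and showed that the big case is strongly NP-hard. Nazarenko \cite{Nazarenko} refined the estimates for several algorithms. We do not improve these ratios; our contribution is a simpler analysis of $M_w$.

Section 2 fixes the notation and compares our argument with the earlier one. Section 3 proves the only lemma we need and applies it to the unweighted algorithm $M$, for big charts that are all non-increasing or all non-decreasing. Section 4 applies it to $M_w$ and arbitrary big charts. Section 5 concludes.

\section{Formulation of the problem}

We write BC for a bar chart, that is, a sequence of bars of width 1, and $\ell$-BC for one of \emph{length} $\ell$, that is, with $\ell$ bars. An instance is a set $S$ of $n\geq1$ 2-BCs, where BC $i$ has the heights $(a_i,b_i)\in(0,1]^2$. The cells of the strip are numbered $1,2,\ldots$

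\begin{definition}
A \emph{packing} $p$ puts the two bars of each $i\in S$ into the cells $p(i)$ and $p(i)+1$, respectively, so that the total height in every cell is at most 1. Its \emph{length} is the number of occupied cells.
\end{definition}

\begin{definition}
A 2-BC $i$ is \emph{big} if $\max\{a_i,b_i\}>1/2$, \emph{non-increasing} if $a_i\geq b_i$, and \emph{non-decreasing} if $a_i\leq b_i$.
\end{definition}

The 2-BCPP is to find a packing of the least length $OPT$. We use two outside results, and only for running times: in a graph with at most $n$ vertices, a maximum-cardinality matching can be found in $O(n^{2.5})$ time \cite{MV}, and a maximum-weight matching in $O(n^3)$ time \cite{Gabow,Galil}.

The proof in \cite{Source} represents an optimal packing as the outcome of a sequence of matchings and bounds the later matchings by the first one.\footnote{We compare with the arXiv version of \cite{Source}. We have not seen the full texts of its journal version or of \cite{FourThirds,Nazarenko}.} It relies on structural properties of unions of big charts, and it ends by balancing two bounds on the ratio through a quadratic equation. We replace all these steps with one linear inequality, valid for arbitrary 2-BCs. Bigness is needed only for the bound $OPT\geq n$ of \cite{Source}, which we get from the pigeonhole principle.

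The ingredients of our argument are familiar. An optimal packing is already cut into pairs of neighbors in \cite{Source}. Erzin and Shenmaier \cite{ES} read a packing as a tour through the charts and express its length through the overlaps. Splitting a path or an even cycle into two matchings is a standard device for the traveling salesman problem \cite{Christofides,FNW}. The resulting statement, that half of the optimal saving is achieved, has a well-known analogue for superstrings \cite{TU}. What shortens the proof is to use \emph{both} ways of pairing neighbors, with the overlaps as weights.

\section{Algorithm $M$}

We first recall the constructions of \cite{Source}.

\begin{definition}
Two BCs can form a \emph{$t$-union}, $t\in\{1,2\}$, if they can be placed so that they have exactly $t$ cells in common and no cell has total height above 1. The union is a new BC, whose bars are the total heights in the occupied cells.
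\end{definition}

A $t$-union is $t$ cells shorter than its two parts laid side by side. In the \emph{union graph} of a set of BCs, two BCs are adjacent if they can form a union, and the \emph{weight} of the edge is the largest possible $t$. Let $G_1$ be the union graph of $S$.

Algorithm $M$ starts from $S$ and repeats the following step while the current union graph has an edge. It finds a maximum-cardinality matching and replaces each matched pair with a $t$-union, where $t$ is the weight of the edge. At the end, it lays the remaining BCs side by side.

The total length is $2n$ at the start, and each step decreases it by the weight of its matching. So if the first matching has weight $w$, the output has length at most $2n-w$. (If $G_1$ has no edges, we regard the first matching as empty.)

\begin{lemma}\label{main}
For any $n$ 2-BCs, the maximum weight $W$ of a matching in $G_1$ satisfies
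\[
 2n-W\leq n+\tfrac12\,OPT.
\]
If all the 2-BCs are big, then the right-hand side is at most $\frac32\,OPT$.
\end{lemma}

\begin{proof}
Take an optimal packing $p$ and number the BCs so that $p(1)\leq\dots\leq p(n)$. Let $t_i\in\{0,1,2\}$ be the number of cells common to BCs $i$ and $i+1$. From the cell $p(i)$ onward, BCs $1,\ldots,i$ occupy just the two cells of BC $i$. Hence BC $i+1$ adds exactly $2-t_i$ new cells, and
\[
 OPT=2n-(t_1+\dots+t_{n-1}).
\]
If $t_i>0$, then deleting all other BCs from $p$ shows that $\{i,i+1\}$ is an edge of $G_1$ of weight at least $t_i$. These edges form one matching for odd $i$ and another for even $i$. Thus $2n-OPT=t_1+\dots+t_{n-1}\leq 2W$, which is the first claim.

Two bars higher than 1/2 cannot lie in one cell. So if all the BCs are big, then $n\leq OPT$, which gives the second claim.
\end{proof}

For the running time, note that each step reduces the number of BCs, so there are fewer than $n$ steps. A union graph is built in $O(n^2)$ time by trying all overlapping relative positions of all pairs of BCs. Indeed, there are at most $2n$ bars, and two bars of different BCs meet in exactly one relative position.

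\begin{theorem}[\cite{Source}]
If the 2-BCs are all big, and are either all non-increasing or all non-decreasing, then $M$ finds a packing of length at most $\frac32\,OPT$ in $O(n^{3.5})$ time.
\end{theorem}

\begin{proof}
Either all first bars or all second bars exceed 1/2, so every edge of $G_1$ has weight 1. The first matching therefore has weight $W$, and Lemma~\ref{main} bounds the length. Each step takes $O(n^{2.5})$ time.
\end{proof}

\section{Algorithm $M_w$}

Algorithm $M_w$ is obtained from $M$ by choosing a matching of maximum weight at every step. The next statement contains the main theorem of \cite{Source}.

\begin{theorem}\label{weighted}
For any $n$ 2-BCs, $M_w$ finds a packing of length at most $n+\frac12\,OPT$ in $O(n^4)$ time. If all the 2-BCs are big, this length is at most $\frac32\,OPT$.
\end{theorem}

\begin{proof}
The first step leaves total length $2n-W$, and later steps only decrease it. Lemma~\ref{main} now gives both bounds. There are fewer than $n$ steps, and each takes $O(n^3)$ time.
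\end{proof}

The proof allows any breaking of ties. It also gives the same bounds if the algorithm is stopped after one step, in $O(n^3)$ time.

As shown in \cite{Source}, the constant 3/2 cannot be lowered for $M_w$ with arbitrary tie-breaking. Here is that example with explicit heights. Take $2k$ charts $(0.7,0.3)$ followed by $2k$ charts $(0.4,0.6)$. Then $p(i)=i$ is a packing, so $OPT\leq4k+1$. No two charts can form a 2-union, so every perfect matching of $G_1$ has maximum weight. In particular, $M_w$ may match each chart of the first kind with one of the second. This creates $2k$ copies of $(0.7,0.7,0.6)$, which admit no further union. The ratio is then at least $6k/(4k+1)$, which tends to 3/2.

\section{Conclusion}

We have derived the 3/2 guarantee of $M_w$ for big 2-BCs from two facts. One matching saves at least half as many cells as an optimal packing does, and $n$ big charts need at least $n$ cells. The first fact holds for all heights. Consequently, the guarantee extends to every instance with $OPT\geq n$, whether or not its charts are big.

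\begin{thebibliography}{99}

\bibitem{Christofides}
Christofides N., Worst-case analysis of a new heuristic for the travelling salesman problem, Report 388, GSIA, Carnegie Mellon University (1976)

\bibitem{Dosa}
D\'osa Gy., The tight bound of First Fit Decreasing bin-packing algorithm is $FFD(I)\leq 11/9\,OPT(I)+6/9$, Lecture Notes in Computer Science, \textbf{4614}, 1--11 (2007)

\bibitem{Oil}
Erzin A., et al., Optimal investment in the development of oil and gas field, Communications in Computer and Information Science, \textbf{1275}, 336--349 (2020)

\bibitem{FourThirds}
Erzin A., Kononov A., Melidi G., Nazarenko S., A $4/3\,OPT+2/3$ approximation for big two-bar charts packing problem, J. Math. Sci., \textbf{269}(6), 813--822 (2023)

\bibitem{First}
Erzin A., Melidi G., Nazarenko S., Plotnikov R., Two-bar charts packing problem, arXiv:2005.14195 (2020)

\bibitem{Experiments}
Erzin A., Melidi G., Nazarenko S., Plotnikov R., Approximation algorithms for two-bar charts packing problem, arXiv:2106.09919 (2021)

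\bibitem{Source}
Erzin A., Nazarenko S., Melidi G., Plotnikov R., A 3/2-approximation for ``big'' two-bar charts packing, arXiv:2006.10361 (2020). Journal version: J. Comb. Optim., \textbf{42}(1), 71--84 (2021)

\bibitem{ES}
Erzin A., Shenmaier V., An improved approximation for packing big two-bar charts, J. Math. Sci., \textbf{267}(4), 465--473 (2022); arXiv:2101.00470

\bibitem{FNW}
Fisher M.L., Nemhauser G.L., Wolsey L.A., An analysis of approximations for finding a maximum weight Hamiltonian circuit, Operations Research, \textbf{27}(4), 799--809 (1979)

\bibitem{Gabow}
Gabow H.N., Data structures for weighted matching and nearest common ancestors with linking, Proc. 1st ACM-SIAM Symposium on Discrete Algorithms, 434--443 (1990)

\bibitem{Galil}
Galil Z., Efficient algorithms for finding maximum matching in graphs, ACM Computing Surveys, \textbf{18}(1), 23--38 (1986)

\bibitem{MV}
Micali S., Vazirani V.V., An $O(\sqrt{|V|}\,|E|)$ algorithm for finding maximum matching in general graphs, Proc. 21st IEEE Symposium on Foundations of Computer Science, 17--27 (1980)

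\bibitem{Nazarenko}
Nazarenko S.A., Updated estimates for algorithms for packing 2-bar charts in a strip, J. Appl. Ind. Math., \textbf{18}(4), 759--774 (2024)

\bibitem{TU}
Tarhio J., Ukkonen E., A greedy approximation algorithm for constructing shortest common superstrings, Theoretical Computer Science, \textbf{57}, 131--145 (1988)

\end{thebibliography}

\end{document}
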